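# OPTIMAL SIMULATION BUDGET FOR HYPERPARAMETER ESTIMATION FOR GAUSSIAN MARKOV RANDOM FIELDS ON A BOX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian Markov random field (GMRF) metamodel for discrete optimization via simulation must be fitted from noisy outputs at a few solutions. The generalized method of moments (GMM) estimators of Song and Dong (2018) are consistent if the field is stationary and their moment equations have a unique root. We remove both assumptions with two new GMM estimators, and determine the optimal simulation budget up to absolute constants. We consider the nearest-neighbor GMRF with nonnegative, weakly diagonally dominant interactions on a $d$-dimensional box with at least two levels per coordinate. Simulation errors are independent and centered, with variance at most a known multiple $\rho$ of the conditional variance of the field. To reach a small expected error $\delta$, in a truncated loss that measures the interactions in $\ell_1$, it is necessary and sufficient to have order $d^3/(\delta^2\min\{d,\log(d/\delta)\})$ feasible solutions and $1+\rho$ times that many replications. Our designs are chosen before any simulation is run, whereas the lower bound covers all sequential designs.

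## 1 INTRODUCTION

Gaussian metamodels guide many algorithms for discrete optimization via simulation (DOvS). Salemi et al. (2019) model the response surface on an integer lattice as a GMRF with a mean, a conditional precision, and one interaction parameter for each of the $d$ coordinate directions. These hyperparameters are estimated from an initial design, which uses up part of the simulation budget.

Song and Dong (2018) propose two estimators for this purpose, full-GMM and slim-GMM, which simulate order $d^2$ and order $d$ solutions around each central design point. Their main result (Theorem 2) is consistency, without a rate, under two assumptions. The first is stationarity, which the boundary of a box destroys. The second is uniqueness of the root of the moment equations. We show in Section 3.1 that these equations have spurious roots whenever the interaction parameters are equal and positive.

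Lattice GMRFs have long been fitted by spectral methods (Whittle 1954, Guyon 1982) and by coding (Besag 1974, Besag and Moran 1975). Noisy observations are treated by Besag (1977) and Dryden et al. (2002). The closest finite-sample theory that we know is due to Verzelen (2010), who proves risk bounds and minimax rates for centered stationary fields observed completely and without noise on a torus. Dagan et al. (2021) give one-sample bounds for completely observed Ising models. The choice of observation sites has been studied through design criteria for covariance estimation (Zimmerman 2006), and through lower bounds for adaptive detection and graph selection from repeated draws of a field (Castro et al. 2014, Scarlett and Cevher 2017). In DOvS there is only one draw, and the experimenter chooses where to observe it. *This paper determines how many replications are then needed, as a function of the dimension, the noise level and the accuracy.*

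Let the feasible set be a box with $n$ solutions, let $B$ be the number of replications, and let $\rho$ be a known bound on the ratio of the simulation variance to the conditional variance of the field. For the model and loss of Section 2, Theorem 1 shows that the minimax risk is of order
$$\min\left\{1,\sqrt{\frac{d^3}{N\min\{d,\log(eN)\}}}\right\},\qquad N=\min\left\{n,\left\lceil\frac B{1+\rho}\right\rceil\right\}.$$
The constants do not depend on the shape of the box or on the distance to the boundary of diagonal dominance.

Two estimators attain this rate. *Star-GMM* combines Besag's coding idea with the classical use of a replicate as an instrument (Fuller 1987). It is optimal when $N$ is exponentially large in $d$. For smaller $N$ we use *slice-GMM*, which samples low-dimensional slices near a corner of the box, so that each simulated solution is informative about logarithmically many directions. The lower bound rests on a strengthening of the edge-isoperimetric inequality.

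Section 2 defines the model and the loss, and Section 3 constructs the estimators. Section 4 states the main theorem and proves the upper bound. Section 5 proves the lower bound.

## 2 PARAMETERIZATION OF GAUSSIAN MARKOV RANDOM FIELDS

Let $\mathscr X=\prod_{\ell=1}^d\{0,\dots,n_\ell-1\}$ with all $n_\ell\ge2$, and let $n=|\mathscr X|$. Let $A_\ell$ be the adjacency matrix of the edges in direction $\ell$, and put $A_0=I$. The matrices $A_1,\dots,A_d$ commute and have eigenvalues in $(-2,2)$. For $\theta$ in
$$\Theta=\Big\{\theta\in\mathbb R^d:\theta_\ell\ge0,\ \sum_\ell\theta_\ell\le\tfrac12\Big\},$$
define
$$\kappa=1-2\sum_{\ell=1}^d\theta_\ell,\qquad L_\theta=I-\sum_{\ell=1}^d\theta_\ell A_\ell,\qquad G_\theta=L_\theta^{-1}.$$
Then $L_\theta$ is positive definite, $\kappa I\preceq L_\theta\preceq2I$, and $G_\theta=\sum_{i\ge0}(I-L_\theta)^i$ has nonnegative entries. The response surface is one draw of
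$$Y\sim\mathrm N(\beta\mathbf 1,vG_\theta),\qquad \beta\in\mathbb R,\quad v>0,\quad\theta\in\Theta .$$
This is the parameterization of Salemi et al. (2019) and Song and Dong (2018), with $v=1/\theta_0$. The latter keep $\kappa$ away from zero, whereas we allow $\kappa=0$.

A replication at $x$ returns $Y(x)$ plus an error. The errors are independent of each other and of $Y$. They have mean zero and variance at most $\rho v$, where $\rho>0$ is known. Their distributions are otherwise unknown and may depend on $x$.

A *procedure* runs at most $B\ge1$ replications, choosing each solution from the previous outputs and an independent random seed. It returns $(\hat v,\hat\theta,\hat\beta)$ and incurs the loss
$$\mathscr L=\min\Big\{1,\ |\hat v/v-1|+\|\hat\theta-\theta\|_1+\sqrt{\kappa/v}\,|\hat\beta-\beta|\Big\}.$$
The $\ell_1$ error is within a factor of two of the spectral norm of $L_{\hat\theta}-L_\theta$. A vanishing weight on $\beta$ is unavoidable: if $d=1$ and $\kappa=0$, the entire field has Fisher information only $1/v$ for $\beta$, for every $n$. The minimax risk $\mathscr R$ is the infimum over procedures of the supremum of $\mathrm E\mathscr L$ over all parameters and error distributions.

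Throughout, $\lesssim$ and $\asymp$ hide absolute constants only. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

## 3 GENERALIZED METHOD OF MOMENTS ESTIMATORS FOR GMRF

### 3.1 Moment Conditions and Identification

We first show why new moment functions are needed.

**Proposition 1.** *Consider the stationary field on $\mathbb Z^d$ with $\theta_1=\dots=\theta_d\in(0,1/(2d))$. Let $\gamma_0$ be its variance and $\gamma_1$ its covariance between neighbors. The expected full-GMM and slim-GMM moment functions vanish at*
$$\theta_0'=(\gamma_0-\gamma_1)^{-1},\qquad\theta_1'=\dots=\theta_d'=0,\qquad\beta'=\pm\sqrt{\beta^2+\gamma_1}.$$

*Proof.* We have $0<\gamma_1<\gamma_0$. At zero interactions the two sets of moment functions coincide. The expectations of (16), (17) and (18) of Song and Dong (2018) are then, respectively,
$$(\theta_0')^{-1/2}-(\theta_0')^{1/2}(\gamma_0+\beta^2-\beta'^2),\qquad(\theta_0')^{1/2}(\gamma_1+\beta^2-\beta'^2),\qquad0 .$$
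All vanish at the stated points. □

Thus their identification assumption is false for these fields whenever the search region contains either point.

Both of our estimators run $2\lceil\rho\rceil$ replications at each selected solution and average the two halves separately. This gives $Y'=Y+\varepsilon'$ and $Y''=Y+\varepsilon''$, where $Y,\varepsilon',\varepsilon''$ are independent and both error covariances are at most $vI$. For the analysis, we regard these vectors as defined on all of $\mathscr X$. The next lemma explains why two moments of the errors suffice.

**Lemma 1.** *Let $Z\sim\mathrm N(0,\Sigma)$, $\eta'$ and $\eta''$ be independent, where $\eta',\eta''$ are centered with covariances at most $\Sigma_0$. Put $\Gamma=\Sigma+\Sigma_0$. For a fixed matrix $K$, the variable $(Z+\eta')^\top K(Z+\eta'')$ has mean $\operatorname{tr}(K\Sigma)$ and variance at most $2\operatorname{tr}(K\Gamma K^\top\Gamma)$. If $K=ab^\top$, its second moment is at most $3(a^\top\Gamma a)(b^\top\Gamma b)$.*

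*Proof.* The four terms of the expansion are uncorrelated. The Gaussian term has variance $\operatorname{tr}(K\Sigma K\Sigma)+\operatorname{tr}(K\Sigma K^\top\Sigma)\le2\operatorname{tr}(K\Sigma K^\top\Sigma)$. The others have variances at most $\operatorname{tr}(K\Sigma K^\top\Sigma_0)$, $\operatorname{tr}(K\Sigma_0K^\top\Sigma)$ and $\operatorname{tr}(K\Sigma_0K^\top\Sigma_0)$. For the last claim, bound the squared mean by the Cauchy–Schwarz inequality. □

### 3.2 Star-GMM Estimator

Let $W\subset\mathscr X$ consist of $k$ central points whose coordinate sums have the same parity. We simulate $W$ and its set of neighbors $\partial W$. For a vector $y$ on $\mathscr X$, let $\mathscr Ay$ be the $k\times d$ matrix with entries $(A_\ell y)(x)$, $x\in W$. It depends only on $y_{\partial W}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^W$ onto the orthogonal complement of $\mathbf 1$ and the columns of $\mathscr A\mathbf 1$. This projection removes the unknown mean, including its boundary effects. Its rank is $k'\ge k-d-1$. The star-GMM estimators are defined by
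$$(\mathscr AY'')^\top\Pi\big(Y'_W-(\mathscr AY')\hat\theta\big)=0,\qquad\hat v=\frac1{k'}(Y''_W)^\top\Pi\big(Y'_W-(\mathscr AY')\hat\theta\big),\tag{1}$$
and $\hat\beta$ is the average of $Y'_W$. If the linear system is singular, set $(\hat v,\hat\theta)=(0,0)$. The computation does not depend on $n$.

### 3.3 Slice-GMM Estimator

**Moments.** Let $w(x)=\prod_jw_j(x_j)$ be the probability distribution on $\mathscr X$ proportional to $2^{-\|x\|_1}$. Note that $\max w\le(2/3)^d$. We match the vector $vM(\theta)\in\mathbb R^{d+1}$, where
$$M_\ell(\theta)=\sum_xw(x)(A_\ell G_\theta)(x,x),\qquad0\le\ell\le d.$$

To invert these moments we use a weighted version of Whittle's criterion. Define the joint spectral distribution $\nu$ by
$$\sum_xw(x)f(A_1,\dots,A_d)(x,x)=\int f(a)\,\nu(da).$$
It is a finitely supported product measure on $(-2,2)^d$. Each coordinate has mean zero and variance at least one, because $A_\ell(x,x)=0$ and $A_\ell^2(x,x)\ge1$.

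Write $\bar a=(1,a)$, and let $\mathscr C$ be the convex cone of vectors $c=(1,-\theta)/v$ with $v>0$ and $\theta\in\Theta$. Then $0<c^\top\bar a\le2/v$ and $vM(\theta)=\int\bar a/(c^\top\bar a)\,d\nu$.

Given $T\in\mathbb R^{d+1}$ with $c^\top T>0$ for all $c\in\mathscr C$, let $\Phi(T)=(\hat v,\hat\theta)$ correspond to the minimizer $\hat c$ over $\mathscr C$ of the strictly convex function
$$c^\top T-\int\log(c^\top\bar a)\,d\nu .$$
The minimum exists, since the best $v$ for fixed $\theta$ is $(1,-\theta)^\top T$ and $\Theta$ is compact. For all other $T$, put $\Phi(T)=(0,0)$. The following lemma gives global identification with constants free of $d$.

**Lemma 2.** *For any $T$, $v>0$ and $\theta\in\Theta$, let $\Delta=\|T-vM(\theta)\|/v$. Then $(\hat v,\hat\theta)=\Phi(T)$ satisfies $|\hat v/v-1|\le4\Delta$ and $\|\hat\theta-\theta\|\le6\Delta$.*

*Proof.* In the first case of the definition, optimality gives $(T-\hat vM(\hat\theta))^\top(\hat c-c)\le0$. Hence
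$$v\Delta\|\hat c-c\|\ge\big(vM(\theta)-\hat vM(\hat\theta)\big)^\top(\hat c-c)=\int\frac{((\hat c-c)^\top\bar a)^2}{(c^\top\bar a)(\hat c^\top\bar a)}\,d\nu\ge\frac{v\hat v}4\|\hat c-c\|^2 .$$
So $\hat v(\hat c-c)=(1-\hat v/v,\ \theta\hat v/v-\hat\theta)$ has norm at most $4\Delta$. Both claims follow because $\|\theta\|\le1/2$.

In the second case, $(1,-\theta')^\top T\le0$ for some $\theta'\in\Theta$. On the other hand,
$$(1,-\theta')^\top M(\theta)=\int\frac{1-\theta'^\top a}{1-\theta^\top a}\,d\nu\ge\frac12 .$$
Thus $\Delta\ge1/4$, and the claims hold for $(0,0)$. □

**Sampling scheme.** Fix integers $s,m$ with
$$1\le s\le d,\qquad6^{4s}\le m\le(3/2)^d.\tag{2}$$
Partition the directions into $\lceil d/s\rceil$ groups of size at most $s$. For a group $S$, let $Z_S=\prod_{j\in S}w_j(0)^{-1}\le2^s$, and draw $K_S=\lceil m/Z_S\rceil$ independent *blocks* as follows.

Draw $z\sim w$ and an independent integer $\tau$ with $\Pr\{\tau\ge t\}=2^{-t}$ for $t=0,1,\dots$. The *centers* of the block are the solutions $x$ that agree with $z$ outside $S$ and have $\|x_S\|_1\le\tau$. We simulate the solutions in the same slice with $\|x_S\|_1\le\tau+1$.

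Let $h_S(x)$ be the number of blocks having $x$ as a center, divided by $K_SZ_S$. These are weights of the Horvitz and Thompson (1952) type. The blocks of all groups form a *design*. Put $h_\ell=h_S$ for $\ell\in S$, and $h_0=h_1$. Finally, define
$$F_\theta(x)=\kappa+\sum_j2\theta_j(x_j+2)^2\ge1 .$$

**Lemma 3.** *Assume (2). Each group requires at most $4m$ solutions in expectation. Moreover, $\mathrm Eh_S(x)=w(x)$, and*

*(a) $\mathrm E[h_S(x)h_S(y)]\le2\sqrt{w(x)w(y)}/m$;*

*(b) $\mathrm V\big(\sum_xh_S(x)f(x)\big)\lesssim6^s/m$ whenever $|f|\le F_\theta+F_{\theta'}$ for some $\theta,\theta'\in\Theta$.*

*Proof.* A given block has $x$ as a center with probability $Z_Sw(x)$, and simulates $x$ with at most twice this probability. This gives the mean, and an expected cost of at most $2K_SZ_S\le4m$.

Write $x\equiv y$ if $x$ and $y$ agree outside $S$. Both are centers of a given block with probability $Z_S\min\{w(x),w(y)\}\mathbf 1\{x\equiv y\}$. Therefore
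$$\mathrm E[h_S(x)h_S(y)]\le w(x)w(y)+\sqrt{w(x)w(y)}/m,$$
and (a) follows from $\max w\le1/m$.

Similarly, the variance in (b) is at most
$$\frac1m\sum_{x\equiv y}\sqrt{w(x)w(y)}\,|f(x)f(y)|\le\frac1m\sum_{x\equiv y}\sqrt{w(x)w(y)}\,f(x)^2 .$$
By Jensen's inequality, it suffices to bound this sum with $f(x)^2$ replaced by $(x_j+2)^4$ for a single $j$. The sum then factors over coordinates. Coordinate $j$ contributes a bounded factor. Any other coordinate $i$ contributes $1$ if $i\notin S$, and $(\sum_t\sqrt{w_i(t)})^2\le(1+\sqrt2)^2<6$ if $i\in S$. □

**Estimator.** We also simulate a fixed set of $m$ solutions in $\{0,1\}^d$. Let $p$ be the uniform probability vector on that set, and put $\beta'=p^\top Y'$ and $\beta''=p^\top Y''$. For $0\le\ell\le d$, a design yields a sample moment and a known discrepancy function,
$$T_\ell=\sum_xh_\ell(x)\big(Y'(x)-\beta'\big)\big(A_\ell(Y''-\beta''\mathbf 1)\big)(x),$$
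$$D_\ell(\theta)=\sum_x\big(h_\ell(x)-w(x)\big)(A_\ell G_\theta)(x,x).$$
Only simulated solutions enter $T$.

Since the field is not stationary, the discrepancy can be too large to ignore. We remove it with a second step. Draw two independent designs, and set
$$(\check v,\check\theta)=\Phi(T^{(1)}),\qquad(\hat v,\hat\theta)=\Phi\big(T^{(2)}-\check vD^{(2)}(\check\theta)\big),\qquad\hat\beta=\beta'.\tag{3}$$

Before simulating, we redraw the pair of designs until it requires at most $16m\lceil d/s\rceil$ solutions. By Lemma 3 and Markov's inequality, each draw succeeds with probability at least $1/2$. Slice-GMM thus simulates at most $34md/s$ solutions, all chosen in advance.

## 4 CONSISTENCY AND OPTIMALITY OF STAR-GMM AND SLICE-GMM

**Theorem 1.** *In the model of Section 2, let $N=\min\{n,\lceil B/(1+\rho)\rceil\}$. For every $d\ge1$, every box with all $n_\ell\ge2$, every $B\ge1$ and every $\rho>0$,*
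$$\mathscr R\asymp\min\left\{1,\sqrt{\frac{d^3}{N\min\{d,\log(eN)\}}}\right\}.\tag{4}$$
*The upper bound is attained by star-GMM or slice-GMM, with a design that does not depend on the outputs. The lower bound holds even if $v$ and $\beta$ are known and the errors are $\mathrm N(0,\rho v)$.*

To read (4) as a budget, let $\delta$ be smaller than an absolute constant and put
$$N_\delta=\frac{d^3}{\delta^2\min\{d,\log(d/\delta)\}}.$$
Then $\mathscr R\le\delta$ requires $n\gtrsim N_\delta$ and $B\gtrsim(1+\rho)N_\delta$. The same conditions with larger constants suffice.

We prove the upper bound in this section and the lower bound in Section 5.

### 4.1 Risk of Star-GMM

**Proposition 2.** *For every $W$ as in Section 3.2, star-GMM satisfies $\mathrm E\mathscr L\lesssim d/\sqrt k$.*

*Proof.* We may assume $k\ge16d^2$. Let $\zeta=L_\theta(Y-\beta\mathbf 1)$, so that $\operatorname{Cov}(\zeta)=vL_\theta$ and $\operatorname{Cov}(\zeta,Y)=vI$. On a set containing no two neighbors, $\zeta$ is therefore $\mathrm N(0,vI)$ and independent of the values of $Y$ outside that set. Both $W$ and $\partial W$ are such sets.

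*Step 1: the matrix of the linear system.* The matrix $U=\mathscr A(Y-\zeta)$ is a function of $Y$ outside $\partial W$, so it is independent of $\zeta_{\partial W}$. Define
$$\Omega=U^\top\Pi U+\mathrm E[(\mathscr A\zeta)^\top\Pi\mathscr A\zeta].$$
For a unit vector $a$, the vector $(\mathscr A\zeta)a$ has expected squared norm at least $kv$, since each center has a neighbor in each direction. Its covariance is at most $4dvI$, since $\|\sum_\ell a_\ell A_\ell\|\le2\sqrt d$. Applying $\Pi$ lowers the expected squared norm by at most $4d(d+1)v\le kv/2$. Hence
$$\Omega\succeq U^\top\Pi U+(kv/2)I.\tag{5}$$

Let $J=(\mathscr AY'')^\top\Pi\mathscr AY'$, $E'=\mathscr A(\zeta+\varepsilon')$ and $E''=\mathscr A(\zeta+\varepsilon'')$. Then
$$J-\Omega=U^\top\Pi E'+E''^\top\Pi U+\big(E''^\top\Pi E'-\mathrm E[E''^\top\Pi E']\big).$$
The columns of $E'$ and $E''$ are centered, are independent of $U$, and have covariance at most $8vI$. By (5), $\|\Omega^{-1/2}U^\top\Pi\|_F^2\le d$. After multiplication by $\Omega^{-1/2}$ on both sides, each of the first two terms therefore has expected squared Frobenius norm at most $16d^2/k$.

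Each entry of $E''^\top\Pi E'$ is a bilinear form whose matrix has rank at most $k$ and norm at most $4$. By Lemma 1 its variance is at most $128kv^2$. Consequently,
$$\mathrm E\|\Omega^{-1/2}J\Omega^{-1/2}-I\|_F^2\lesssim d^2/k .$$
The same bound holds for the noiseless matrix $J_0=(\mathscr AY)^\top\Pi\mathscr AY$. Let $\mathscr E$ be the event that both normalized matrices are within $1/2$ of $I$ in spectral norm. Then $\Pr(\mathscr E^c)\lesssim d^2/k$.

*Step 2: the moment function at the true parameter.* Put $e'=(\zeta+L_\theta\varepsilon')_W$, and define $e''$ likewise. Then $\Pi(Y'_W-(\mathscr AY')\theta)=\Pi e'$. The vector $e'$ is centered, has covariance at most $5vI$, and is independent of $(\mathscr AY,\varepsilon'')$.

Let $z'=(\mathscr AY'')^\top\Pi e'$, and let $P$ be the orthogonal projection onto the column space of $\Pi\mathscr AY$. On $\mathscr E$,
$$\|\Omega^{-1/2}z'\|^2\le3\|Pe'\|^2+\frac4{kv}\|(\mathscr A\varepsilon'')^\top\Pi e'\|^2 .$$
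The two squared norms on the right have expectations at most $5dv$ and $20dkv^2$. Thus $\mathrm E[\mathbf 1_{\mathscr E}\|\Omega^{-1/2}z'\|^2]\lesssim dv$. By symmetry, the same holds for $z''=(\mathscr AY')^\top\Pi e''$.

*Step 3: the errors.* Equation (1) gives $J(\hat\theta-\theta)=z'$. Hence
$$\mathrm E[\mathbf 1_{\mathscr E}\|\Omega^{1/2}(\hat\theta-\theta)\|^2]\lesssim dv,$$
and (5) yields $\mathrm E[\mathbf 1_{\mathscr E}\|\hat\theta-\theta\|_1]\lesssim d/\sqrt k$.

Equation (1) also gives
$$k'\hat v=e''^\top\Pi e'-z''^\top(\hat\theta-\theta).$$
By Lemma 1, the first term has mean $k'v$ and variance at most $50kv^2$. By the Cauchy–Schwarz inequality, the second has expected absolute value $\lesssim dv$ on $\mathscr E$. So $\mathrm E[\mathbf 1_{\mathscr E}|\hat v/v-1|]\lesssim k^{-1/2}+d/k$.

Finally, $\kappa G_\theta\preceq I$ gives $\kappa\,\mathrm E(\hat\beta-\beta)^2\le2v/k$. Adding $\Pr(\mathscr E^c)\lesssim d/\sqrt k$ completes the proof. □

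This proof also covers the stationary settings of Song and Dong (2018). It applies unchanged on $\mathbb Z^d$, or on a torus with sides at least three, provided that $\kappa>0$ and neither $W$ nor $\partial W$ contains two neighbors. If only two replications are run per solution, the same argument works with constants depending on $\rho$. Consistency therefore does not require $\rho$ to be known.

### 4.2 Risk of Slice-GMM

When $\kappa$ is small, $\|G_\theta\|$ can be arbitrarily large. Near a corner, however, the covariances remain bounded. For a matrix $K$, define the norm
$$\|K\|_w^2=\sum_{x,y}\sqrt{w(x)w(y)}\,K(x,y)^2 .$$

**Lemma 4.** *For all $\theta,\theta'\in\Theta$:*

*(a) $G_\theta(y,y)\le4F_\theta(x)$ if $\|x-y\|_1\le1$;*

*(b) $|(A_\ell(G_\theta-G_{\theta'}))(x,x)|\le8\|\theta-\theta'\|_1^{1/2}(F_\theta(x)+F_{\theta'}(x))$ for $0\le\ell\le d$;*

*(c) $\|G_\theta\|_w\lesssim1$;*

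*(d) $u^\top G_\theta u\le20\|u\|^2$ if $u$ is supported on $\{0,1\}^d$.*

*Proof.* For $\eta>0$, let $\varphi_\eta(t)=1/t-1/(t+\eta)$, which is convex for $t>0$. Put $L_j=I-A_j/2$. Since $L_\theta=\kappa I+\sum_j2\theta_jL_j$ is a convex combination of commuting matrices,
$$\varphi_\eta(L_\theta)\preceq\kappa\varphi_\eta(1)I+\sum_j2\theta_j\varphi_\eta(L_j).\tag{6}$$

Let $\omega_i=i\pi/(n_j+1)$. The sine eigenbasis of a path and the inequality $\sin^2(t\omega)\le2t^2(1-\cos\omega)$, valid for integers $t$, give
$$\begin{aligned}\varphi_\eta(L_j)(y,y)&=\frac2{n_j+1}\sum_{i=1}^{n_j}\sin^2((y_j+1)\omega_i)\,\varphi_\eta(1-\cos\omega_i)\\&\le\frac{4(y_j+1)^2}\pi\int_0^\pi\frac{\eta\,d\omega}{\eta+1-\cos\omega}=4(y_j+1)^2\sqrt{\frac\eta{\eta+2}} .\end{aligned}\tag{7}$$
Here the sum is bounded by the integral because the integrand is decreasing. Also $\varphi_\eta(1)\le\sqrt{\eta/(\eta+2)}$. Thus
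$$\varphi_\eta(L_\theta)(y,y)\le4\sqrt{\eta/(\eta+2)}\,F_\theta(x)\quad\text{if }\|x-y\|_1\le1.\tag{8}$$
Letting $\eta\to\infty$ proves (a).

For (b), take $\eta=2\|\theta-\theta'\|_1$. Then $L_{\theta'}\preceq L_\theta+\eta I$, so $G_\theta-G_{\theta'}\preceq\varphi_\eta(L_\theta)$. By symmetry, $-K\preceq G_\theta-G_{\theta'}\preceq K$ with $K=\varphi_\eta(L_\theta)+\varphi_\eta(L_{\theta'})$. Polarization gives
$$|(G_\theta-G_{\theta'})(x,y)|\le\tfrac12\big(K(x,x)+K(y,y)\big),$$
and (8) proves (b).

For (c) and (d), let $\eta\to\infty$ in (6). Both quantities are monotone and convex on positive semidefinite matrices, so it suffices to treat $I$ and each $L_j^{-1}$. The case of $I$ is immediate. The matrix $L_j^{-1}$ acts only on coordinate $j$, as a positive definite matrix $g$ with $g(t,t)\le4(t+1)^2$ by (7). Hence $\|L_j^{-1}\|_w\le\sum_t\sqrt{w_j(t)}\,g(t,t)\lesssim1$. The restriction of $g$ to $\{0,1\}$ has trace at most $20$, which proves (d). □

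**Proposition 3.** *Under (2), slice-GMM satisfies $\mathrm E\mathscr L\lesssim d/\sqrt m$.*

*Proof.* Redrawing conditions on an event of probability at least $1/2$, so it at most doubles the risk. We therefore analyze designs drawn once. Write $b=6^s$.

*Step 1: fluctuation of the sample moments.* We claim that
$$\mathrm E\|T-vM(\theta)-vD(\theta)\|^2\lesssim v^2d/m.\tag{9}$$
Fix $\ell$, and put $h=h_\ell$, $H=\operatorname{diag}(h)$, $X'=Y'-\beta\mathbf 1$, $X''=Y''-\beta\mathbf 1$ and $\Gamma=v(G_\theta+I)$. Then
$$T_\ell=X'^\top HA_\ell X''-(p^\top X')(c_1^\top X'')-(c_2^\top X')(p^\top X''),$$
where $c_1=A_\ell h-(h^\top A_\ell\mathbf 1)p$ and $c_2=HA_\ell\mathbf 1$.

Given the design, the first term has mean $vM_\ell(\theta)+vD_\ell(\theta)$. By Lemma 1, its conditional variance is at most
$$2\sum_{x,y}h(x)h(y)(A_\ell\Gamma A_\ell)(x,y)\Gamma(x,y).$$
All entries are nonnegative, so Lemma 3(a) bounds the expectation by $4\|A_\ell\Gamma A_\ell\|_w\|\Gamma\|_w/m$. The weights of neighbors differ by a factor of two, so $\operatorname{diag}(w)^{1/4}A_\ell\operatorname{diag}(w)^{-1/4}$ has norm at most $3$. Thus $\|A_\ell\Gamma A_\ell\|_w\le9\|\Gamma\|_w$. By Lemma 4(c), the expected conditional variance is $\lesssim v^2/m$.

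For the other two terms, Lemma 4(d) gives $p^\top\Gamma p\le21v/m$. Lemma 4(a) and the triangle inequality give
$$(c_i^\top\Gamma c_i)^{1/2}\lesssim\sqrt v\sum_xh(x)F_\theta(x).$$
By Lemma 3, the sum has second moment $\lesssim1+b/m\le2$. The last part of Lemma 1 now shows that both terms have second moment $\lesssim v^2/m$. Summing over $\ell$ proves (9).

*Step 2: the discrepancy.* For $\ell\ge1$, the diagonal of $A_\ell G_\theta$ vanishes when $\theta_\ell$ is set to zero. By Lemmas 4(b) and 3(b), $\mathrm ED_\ell(\theta)^2\lesssim\theta_\ell b/m$. By Lemmas 4(a) and 3(b), $\mathrm ED_0(\theta)^2\lesssim b/m$. Since $\sum_\ell\theta_\ell\le1/2$,
$$\mathrm E\|D(\theta)\|^2\lesssim b/m.\tag{10}$$
Applying Lemmas 4(b) and 3(b) to each coordinate of $D(\theta)-D(\theta')$, and combining with (10), gives
$$\mathrm E\|D(\theta)-D(\theta')\|^2\lesssim\frac bm\min\{1,d\|\theta-\theta'\|_1\}.\tag{11}$$

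*Step 3: the two fits.* By Lemma 2, (9) and (10),
$$\mathrm E\big[(\check v/v-1)^2+\|\check\theta-\theta\|^2\big]\lesssim(d+b)/m.$$
The argument of the second fit in (3) differs from $vM(\theta)$ by
$$\big(T^{(2)}-vM(\theta)-vD^{(2)}(\theta)\big)+v\big(D^{(2)}(\theta)-D^{(2)}(\check\theta)\big)+(v-\check v)D^{(2)}(\check\theta).$$
The second design is independent of $(\check v,\check\theta)$, so (10) and (11) apply conditionally on the first fit. With (9) and Lemma 2, this gives
$$\mathrm E\big[(\hat v/v-1)^2+\|\hat\theta-\theta\|^2\big]\lesssim\frac dm+\frac bm\min\left\{1,d\sqrt{\frac{d(d+b)}m}\right\}+\frac{b(d+b)}{m^2}.$$
If $b\le d$, the middle term is at most $d/m$. If $b>d$, it is at most $\sqrt2\,(d/m)\,b^2/\sqrt m$. Since $b^4\le m$, the whole right side is $\lesssim d/m$.

Finally, $\|\hat\theta-\theta\|_1\le\sqrt d\,\|\hat\theta-\theta\|$ and $\mathrm E(\hat\beta-\beta)^2\le21v/m$. □

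### 4.3 Allocation of the Budget

*Proof of the upper bound in Theorem 1.* We may assume $N\ge C_0d^2$ for a large absolute constant $C_0$, since otherwise the right side of (4) is bounded below by a constant. The budget allows us to simulate
$$N_0=\min\{n,\lfloor B/(2\lceil\rho\rceil)\rfloor\}\ge N/2-1\ge N/3$$
solutions.

Suppose first that $N_0<(3/2)^d$. Take $s=\lfloor(\log_6N_0)/10\rfloor$ and $m=\lfloor N_0s/(34d)\rfloor$. For large $C_0$, we have $1\le s\le d$, $s\gtrsim\log(eN)$, and $6^{4s}\le N_0^{2/5}\le m\le N_0$. Thus (2) holds and slice-GMM is within budget. By Proposition 3, its risk is $\lesssim\sqrt{d^3/(N\log(eN))}$.

Suppose now that $N_0\ge(3/2)^d$. By Proposition 2, it suffices to find $W$ with $k\gtrsim N_0$ and $|W\cup\partial W|\le N_0$, since star-GMM then has risk $\lesssim d/\sqrt N$. If $N_0=n$, take the larger parity class of $\mathscr X$.

Otherwise, let $V_t$ be the number of solutions with $\|x\|_1\le t$. Give each edge from $x$ to $x+\mathbf e_j$ the weight $x_j+1$. Counting the total weight between levels $t$ and $t+1$ from both ends shows that $(t+1)(V_{t+1}-V_t)\le(t+d)V_t$. Therefore
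$$V_{t+1}\le\Big(2+\frac d{t+1}\Big)V_t.$$
We also have $V_t\le\sum_x4^{t-\|x\|_1}\le4^t(4/3)^d$.

Choose the largest $t$ with $V_t\le N_0$. It is at least one, since $V_1=d+1$. From $V_{t+1}>(3/2)^d$ we get $t+1\ge d/12$, and hence $t\ge d/24$. Thus $N_0<V_{t+1}\le14\cdot26\,V_{t-1}$. The larger parity class of $\{x:\|x\|_1\le t-1\}$ is the required $W$. □

## 5 LIMITS ON FINITE-SAMPLE PERFORMANCE

At $\theta=0$, the information about $\theta$ in a fixed design comes from its edges, and $N$ lattice points span $O(N\log N)$ edges. A sequential procedure has a further option: it can search for extreme responses and then simulate their neighbors. We therefore need to control large degrees as well as the number of edges.

The next lemma does this. Its starting point is the entropy proof of edge isoperimetry by Han's inequality (Boucheron et al. 2013, Section 4.4; Diskin and Samotij 2024). Put $A=\sum_{\ell=1}^dA_\ell$ and $\Psi(t)=\int_0^t\log_+u\,du$. The function $\Psi$ is convex, vanishes on $[0,1]$, and satisfies Young's inequality
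$$tf\le\Psi(t)+e^f-1,\qquad t,f\ge0.\tag{12}$$

**Lemma 5.** *Let $N\ge1$ be an integer, $q=\lfloor e\log N\rfloor+1$ and $\Lambda=\min\{2d,12q\}$. If $a\in[0,1]^{\mathscr X}$ and $\sum_xa(x)\le N$, then*
$$\sum_z\Psi\big((Aa)(z)/\Lambda\big)\le N/6 .$$

*Proof.* If $\Lambda=2d$, the sum vanishes, so assume $\Lambda=12q$. By convexity, it suffices to treat the extreme points of the admissible set. These are the indicators of sets $\mathscr U$ with $|\mathscr U|\le N$. For $z\in\mathbb Z^d$, let $\deg(z)$ be the number of neighbors of $z$ in $\mathscr U$.

We show that every such nonempty $\mathscr U$ contains a point $y$ with
$$\sum_{z:\|z-y\|_1=1}\log_+(\deg(z)/\Lambda)\le2q.\tag{13}$$
Deleting this point lowers $\sum_z\Psi(\deg(z)/\Lambda)$ by at most $2q/\Lambda=1/6$. The lemma then follows by induction.

For a set $\mathscr J$ of directions, let $\sigma(y,\mathscr J)$ count the points of $\mathscr U$ that agree with $y$ outside $\mathscr J$. Let $X$ be uniform on $\mathscr U$. For any partition $\mathscr J_1,\dots,\mathscr J_q$ of the directions, the chain rule for entropy gives
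$$\log N\ge\operatorname{Ent}(X)\ge\sum_{i=1}^q\operatorname{Ent}(X_{\mathscr J_i}\mid X_{\mathscr J_i^c})=\sum_{i=1}^q\mathrm E\log\sigma(X,\mathscr J_i).$$
Average over independent uniform assignments of the directions to the $q$ classes. It follows that some $y\in\mathscr U$ satisfies
$$q\,\mathrm E\log\sigma(y,\mathscr J)\le\log N,\tag{14}$$
where $\mathscr J$ contains each direction independently with probability $1/q$.

Let $z_i$ be a point among $y\pm\mathbf e_i$ with the larger degree, and call this degree $d_i$. Let $\mathscr H=\{i:d_i>\Lambda\}$, and choose $\mathscr H'\subseteq\mathscr H$ of size $\min\{|\mathscr H|,q\}$. For $i\in\mathscr H'$, the events $\{\mathscr J\cap\mathscr H'=\{i\}\}$ are disjoint, and each has probability at least $1/(eq)$.

Let $k_i$ be the number of directions outside $\mathscr H'$ in which $z_i$ has a neighbor in $\mathscr U$. Then $k_i\ge d_i/2-q\ge5d_i/12$. On the $i$th event, each such direction that lies in $\mathscr J$ contributes a distinct point other than $y$ to $\sigma(y,\mathscr J)$. Conditionally on this event, therefore, $\sigma(y,\mathscr J)\ge1+\mathrm{Bin}(k_i,1/q)$.

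Since $\mathrm E[1/(1+\mathrm{Bin}(k_i,1/q))]\le q/(k_i+1)$, Jensen's inequality shows that the conditional mean of $\log\sigma(y,\mathscr J)$ is at least $\log(k_i/q)\ge1+\log(d_i/\Lambda)$. By (14),
$$\sum_{i\in\mathscr H'}\big(1+\log(d_i/\Lambda)\big)\le e\log N<q.$$
This forces $|\mathscr H'|<q$, so $\mathscr H'=\mathscr H$, and (13) follows. □

**Lemma 6.** *Let $v=1$, $\beta=0$ and $\sum_\ell\theta_\ell\le1/4$, and let the errors be $\mathrm N(0,\rho)$. For any procedure, let $I_\ell(\theta)$ be the Fisher information of its observations for $\theta_\ell$. With $N$ as in Theorem 1,*
$$\sum_\ell I_\ell(\theta)\lesssim N\min\{d,\log(eN)\}.$$

*Proof.* Condition on the random seed. Adding replications if necessary, assume that exactly $B$ are run, at $x_1,\dots,x_B$. Write $G=G_\theta$, whose row and column sums are at most $2$.

*Step 1: the posterior.* After $t$ replications, $Y$ has conditional law $\mathrm N(u_t,\Sigma_t)$, where $u_0=0$, $\Sigma_0=G$ and
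$$u_t=u_{t-1}+\xi_tg_t,\qquad\Sigma_t=\Sigma_{t-1}-g_tg_t^\top,\qquad g_t=\frac{\Sigma_{t-1}(\cdot,x_t)}{\sqrt{\Sigma_{t-1}(x_t,x_t)+\rho}} .$$
The vector $g_t$ is determined by the past, and $\xi_t$ is standard normal given the past.

Let $r_t(x)$ count the replications at $x$ so far, and let $\Delta_t$ be diagonal with entries $\Delta_t(x)=(1+r_t(x)/\rho)^{-1}$. Then
$$\Sigma_t=\big(L_\theta+\operatorname{diag}(r_t)/\rho\big)^{-1}=\sum_{i\ge0}\big(\Delta_t(I-L_\theta)\big)^i\Delta_t .$$
Thus $0\le\Sigma_t(y,x)\le G(y,x)\Delta_t(x)$ and $\Sigma_t(x,x)\ge\Delta_t(x)$. Consequently,
$$0\le g_t\le\alpha_tG(\cdot,x_t),\qquad\alpha_t^2:=\frac{\Delta_{t-1}(x_t)^2}{\Delta_{t-1}(x_t)+\rho}=\Delta_{t-1}(x_t)-\Delta_t(x_t)\le\frac1{1+\rho}.$$
In particular, $\|g_t\|_1\le2\alpha_t$. By telescoping, $a_0(x)=\sum_{t:x_t=x}\alpha_t^2$ is at most one. Hence $\sum_t\alpha_t^2\le N$, and $a=Ga_0/2$ satisfies the hypotheses of Lemma 5 on every sample path.

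*Step 2: the score.* The score is the conditional expectation of the complete-data score $(Y^\top A_\ell Y-\operatorname{tr}(A_\ell G))/2$. By the recursions above, it equals
$$\sum_t\Big[\xi_t\,g_t^\top A_\ell u_{t-1}+\tfrac12(\xi_t^2-1)\,g_t^\top A_\ell g_t\Big].$$
The summands are martingale differences, so
$$I_\ell(\theta)=\mathrm E\sum_t\Big[(g_t^\top A_\ell u_{t-1})^2+\tfrac12(g_t^\top A_\ell g_t)^2\Big].$$
We have $\sum_\ell(g_t^\top A_\ell g_t)^2\le(g_t^\top Ag_t)^2\le\|g_t\|_1^4\le16\alpha_t^2$. With $f(z)=\max_tu_t(z)^2/12$, the Cauchy–Schwarz inequality gives
$$\sum_\ell(g_t^\top A_\ell u_{t-1})^2\le\|g_t\|_1\sum_yg_t(y)\sum_\ell(A_\ell u_{t-1})(y)^2\le48\alpha_t^2\sum_yG(y,x_t)(Af)(y).$$
Summing over $t$, and then using (12) and Lemma 5, we obtain
$$\sum_\ell I_\ell(\theta)\le8N+96\,\mathrm E[a^\top Af]\le8N+96\Lambda\Big(\frac N6+\sum_z\mathrm E[e^{f(z)}-1]\Big).\tag{15}$$

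*Step 3: extreme posterior means.* Let $V(z)=\sum_tg_t(z)^2$. Then $V(z)\le G(z,z)\le2$ and $\sum_zV(z)\le4N$. For each real $\lambda$, we have $\mathrm E\exp(\lambda u_B(z)-\lambda^2V(z)/2)=1$. Integrating over a standard normal $\lambda$, as in Robbins (1970), gives
$$\mathrm E\left[(1+V(z))^{-1/2}\Big(\exp\frac{u_B(z)^2}{2(1+V(z))}-1\Big)\right]=\mathrm E\big[1-(1+V(z))^{-1/2}\big]\le\tfrac12\mathrm EV(z).$$
Since $V(z)\le2$, it follows that $\mathrm E[e^{u_B(z)^2/6}-1]\le\mathrm EV(z)$.

The function $\psi(u)=|u|e^{u^2/24}/\sqrt{12}$ is convex and satisfies $\psi(u)^2\le e^{u^2/6}-1$. Also, $e^{f(z)}-1\le f(z)e^{f(z)}=\max_t\psi(u_t(z))^2$. Doob's $L^2$ inequality for the submartingale $\psi(u_t(z))$ therefore gives $\mathrm E[e^{f(z)}-1]\le4\mathrm EV(z)$. The last sum in (15) is thus at most $16N$, which proves the lemma. □

We convert this bound into a risk bound by a standard route (see, for example, Barnes et al. 2020), using the van Trees inequality (Gill and Levit 1995). Suppose that a scalar parameter has an absolutely continuous prior density vanishing at the ends of its interval. Suppose also that the likelihood is absolutely continuous in the parameter, with a score of mean zero. Then every estimator has Bayes mean squared error at least $1/(\mathrm EI+I_{\rm prior})$, where $I$ and $I_{\rm prior}$ are the Fisher informations of the data and of the prior.

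*Proof of the lower bound in Theorem 1.* Work in the setting of Lemma 6, and let $\bar I\asymp N\min\{d,\log(eN)\}$ be its upper bound. Put $\tau=\min\{1/(4d),\sqrt{d/\bar I}\}$. Give the $\theta_\ell$ independent priors with density $(2/\tau)\sin^2(\pi t/\tau)$ on $[0,\tau]$. This density has Fisher information $4\pi^2/\tau^2$.

The likelihood is the Gaussian likelihood of the realized design, so it is smooth in $\theta$. Its score has mean zero by Step 2 above. Apply the van Trees inequality to each coordinate conditionally on the others. Jensen's inequality then gives, for every estimator,
$$\mathrm E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\bar I+4\pi^2d/\tau^2}\ge\frac{d\tau^2}{1+4\pi^2}.$$

Let $\tilde\theta$ be $\hat\theta$ clipped to $[0,\tau]^d$. Then $\|\tilde\theta-\theta\|_1\le\min\{1/4,\|\hat\theta-\theta\|_1\}\le\mathscr L$, and $\|\tilde\theta-\theta\|^2\le\tau\|\tilde\theta-\theta\|_1$. Applying the last display to $\tilde\theta$ yields
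$$\mathrm E\mathscr L\ge\frac{d\tau}{1+4\pi^2}\gtrsim\min\Big\{1,\sqrt{d^3/\bar I}\Big\}.$$
This is the lower bound in (4). □

## 6 CONCLUSION

For nearest-neighbor GMRFs with nonnegative, weakly diagonally dominant interactions on a box, and a known bound on the relative simulation variance, we determined the minimax risk of hyperparameter estimation up to absolute constants. Star-GMM and slice-GMM together attain it without assuming stationarity, identification or normal simulation errors. Sequential sampling cannot improve its order. We have not optimized the constants, and those for slice-GMM are large. We make no claim about numerical performance at small budgets.
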